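# Analyzing Gaussian Process Optimization with Few Unique Candidates Through a Single Rank-One Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The MINI-META algorithm of Calandriello, Carratino, Lazaric, Valko and Rosasco speeds up Gaussian process (GP) optimization by repeating each selected candidate for a whole batch. Their main theorem states that the number of batches is of the order of the maximum information gain, that exact inference is cheap, and that the per-step regret bound grows only by a chosen factor $C$. We derive all three claims from one update formula. Evaluating $b$ times a candidate with scaled posterior variance $v$ changes the posterior covariance by a rank-one term. It divides the variance of that candidate by $1+bv$, and multiplies the determinant behind the information gain by the same number. The proof needs no feature space, no general bound on variance ratios, and no bound on sums of variances. It also lowers the inference term in the runtime from $\gamma_T^4$ to $\gamma_T^3$.

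## 1 Introduction

In GP optimization a learner looks for the maximum $f^\star$ of an unknown function $f$ on a set $\mathcal A$. Step $t$ has three parts:

1. a candidate $x_t\in\mathcal A$ is chosen with the help of an acquisition function;
2. the value $y_t=f(x_t)+\eta_t$ is observed, with independent noise $\eta_t\sim\mathcal N(0,\xi^2)$;
3. a GP model of $f$ is conditioned on the new observation.

The learner pays the instantaneous regret $r_t=f^\star-f(x_t)$, for a total of $R_T=\sum_{t\le T}r_t$. Bounds on $R_T$ are usually expressed through the maximum information gain $\gamma_T$ [10]. Run as written, this loop needs $T$ rounds of feedback and time cubic in $T$. Calandriello et al. [5] showed that both costs fall sharply if each candidate is repeated a number of times inversely proportional to its posterior variance. This paper gives a short proof of their main result [5, Thm. 4.1].

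### 1.1 Approaches to the analysis of rare switching

The **regret of delayed feedback** is commonly controlled by comparing posterior variances inside a batch with those at its start [1, 4, 8]. The proof in [5] imports such a comparison from [4], valid for arbitrary batches and test points.

The **number of batches** is bounded in [5] by summing variances over all steps. That argument applies the imported comparison twice, uses a bound on the kernel, and ends with an inequality between sums of variances and log-determinants. Counting batches by the growth of a determinant goes back to Abbasi-Yadkori et al. [1]. For quantum bandits, Wan et al. [11] and Dai et al. [7] play one candidate per stage and choose regression weights so that a feature-space determinant doubles. For linear bandits, Zhou [12, Eq. (9)] observes that one trace statistic bounds both the determinant growth and the loss from delay, through two matrix inequalities. These works analyze other algorithms, but they are the closest to ours, and our counting argument is theirs.

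The **cost of inference** is handled in [5] by a separate feature-space calculation, which rewrites the posterior as a weighted posterior on the unique candidates. Such reformulations appear in [2, 9], and [2] also gives quadratic-time updates. Formulas for conditioning a GP on a new batch are classical in kriging [6]. Binois and Larson [3] choose the number of replicates so as to reach a prescribed reduction in variance.

### 1.2 Contributions

When a batch repeats one candidate, these three arguments can be replaced by one. Given the past, the scaled covariance matrix of the batch is $I+v\mathbf 1\mathbf 1^\top$. Its only nontrivial eigenvalue is $\rho=1+bv$, and each claim of the theorem is read from the resulting update.

| Claim | Proof in [5] | Proof here |
|---|---|---|
| Regret | general ratio bound from [4] | one variance is divided by $\rho$ |
| Batches | ratio bound, kernel bound, sum of variances | the determinant is multiplied by $\rho$ |
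| Time and space | weighted posterior, derived in feature space | the rank-one updates are added up |

The update is a special case of the kriging formulas, and we claim no novelty for it. Our contribution is to show that it suffices for the whole theorem. We prove it from the definitions, so the argument uses none of the cited results.

## 2 Preliminaries

**Notation.** The first $t$ candidates, with repetitions, form the list $X_t$, and their feedback forms the vector $\mathbf y_t$. The all-ones vector is $\mathbf 1$. Constants in $O(\cdot)$ may depend on $C$, $\lambda$ and $\xi$.

**Gaussian processes.** Fix a positive semidefinite kernel $k$ on $\mathcal A$ and a regularizer $\lambda>0$. Put $k_0=k/\lambda$ and $M_t=I+k_0(X_t,X_t)$, and define

$$
\begin{aligned}
\mu_t(x)&=k_0(x,X_t)\,M_t^{-1}\,\mathbf y_t, & D_t&=\det M_t,\\
k_t(x,x')&=k_0(x,x')-k_0(x,X_t)\,M_t^{-1}\,k_0(X_t,x'), & \sigma_t^2(x)&=k_t(x,x)\ge 0,
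\end{aligned}\tag{1}
$$

with $\mu_0=0$ and $D_0=1$. Thus $\mu_t$ is the standard posterior mean, and $\sigma_t^2$ is the standard posterior variance divided by $\lambda$. This scaling is the one used in [4] and in the batch analysis of [5]. The main text of [5] omits the factor $1/\lambda$, and Appendix A.2 covers that reading too.

The maximum information gain is
$$\gamma_T=\sup_{X\in\mathcal A^T}\tfrac12\log\det\big(I+\xi^{-2}k(X,X)\big).$$
Let $\alpha=\max\{1,\xi^2/\lambda\}$, which equals $1$ for the usual choice $\lambda=\xi^2$. Bernoulli's inequality gives $1+\nu/\lambda\le(1+\nu/\xi^2)^\alpha$ for each eigenvalue $\nu$ of $k(X_T,X_T)$, so

$$\log D_T\le 2\alpha\gamma_T. \tag{2}$$

**Acquisition functions and costs.** The acquisition function available after $t$ observations is $u_t:\mathcal A\to\mathbb R$, and we assume that it attains its maximum. Forming and maximizing it is treated as a black box. One call takes time at most $A$, including its posterior queries, and its working memory is not counted. Arithmetic operations, kernel evaluations and storing a candidate have unit cost.

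## 3 GP Optimization With Repeated Candidates

### 3.1 The meta-algorithm

> **Algorithm 1: MINI-META [5].** Input: $\mathcal A$, acquisition functions $u_t$, threshold $C>1$, horizon $T$.
>
> Start from $t=0$. While $t<T$:
>
> 1. Choose $z\in\arg\max_{x\in\mathcal A}u_t(x)$ and let $v=\sigma_t^2(z)$.
> 2. Set $B=\max\{1,\lfloor (C^2-1)/v\rfloor\}$, read as $\infty$ if $v=0$. If $B>T-t$, reduce it to $T-t$.
> 3. Evaluate $x_{t+1}=\dots=x_{t+B}=z$ and collect the feedback.
> 4. Update the posterior and increase $t$ by $B$.

One pass through the loop is a *batch*. Its length is fixed before any of its feedback arrives, so its evaluations can run in parallel.

The maximum with $1$ is implicit in [5], whose proof uses $B+1\le 2B$. Without it the algorithm would stall whenever $v>C^2-1$.

### 3.2 Conditioning a GP on one repeated candidate

The following lemma is our only tool. It is algebraic, so it holds however the candidates were chosen.

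**Lemma 3.1.** *Suppose that $x_{t+1}=\dots=x_{t+b}=z$, with $b\ge0$. Let*
$$v=\sigma_t^2(z),\qquad \rho=1+bv,\qquad g=k_t(\cdot,z),\qquad e=\sum_{j=1}^b\big(y_{t+j}-\mu_t(z)\big).$$
*Then*
$$k_{t+b}(x,x')=k_t(x,x')-\frac b\rho\,g(x)g(x'),\qquad \mu_{t+b}(x)=\mu_t(x)+\frac e\rho\,g(x), \tag{3}$$
*and*
$$\sigma_{t+b}^2(z)=\sigma_t^2(z)/\rho,\qquad D_{t+b}=\rho\,D_t. \tag{4}$$

The proof is one block elimination and is given in Appendix A.1. By (4), both sides of the trade-off are governed by $\rho$. Low regret needs $\rho\le C^2$ before the last evaluation of a batch, and few batches need $\rho$ bounded away from $1$ after it.

## 4 Regret and computational analysis

The regret guarantee assumes that a freshly selected candidate is good. Precisely, for a nonnegative, nondecreasing sequence $G_t$,

$$r_t\le G_t\,\sigma_{t-1}(x_t)\quad\text{at every step } t \text{ that opens a batch.} \tag{5}$$

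This is the condition of [5]. As in their Lemma 4.2, it is needed only at the steps where $x_t$ is obtained by maximizing $u_{t-1}$.

**Theorem 4.1** ([5, Thm. 4.1], with sharper costs). *For every $C>1$, every set $\mathcal A$ and all acquisition functions, Algorithm 1 has the following properties.*

1. *If (5) holds with probability at least $1-\delta$, then with the same probability $r_t\le C\,G_t\,\sigma_{t-1}(x_t)$ for all $t\le T$.*
2. *The number $H$ of batches always satisfies $H\le 1+2\alpha\gamma_T/\log C$.*
3. *The algorithm can be run with exact posteriors in $O(T+HA+H^3)$ time and $O(H^2)$ space.*

Absorbing the additive $1$ as in [5], we get $O(\gamma_T)$ batches and $O(T+\gamma_T(A+\gamma_T^2))$ time. Since also $H\le T$, the space is $O(\min\{\gamma_T^2,\,T\gamma_T\})$. These imply the bounds stated in [5], namely $\widetilde O(\gamma_T)$ batches, $\widetilde O(T+\gamma_T(A+\gamma_T^3))$ time and $\widetilde O(T\gamma_T)$ space.

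### 4.1 Regret analysis

*Proof of part 1.* Work on the event (5). Take a batch that starts after step $t$, with $z,v,B$ as in Algorithm 1. Its steps are $s=t+j+1$ for $0\le j<B$, and the choice of $B$ gives $jv\le C^2-1$. The regret is constant during the batch, so (5) and (4) with $b=j$ yield

$$r_s=r_{t+1}\le G_{t+1}\,\sigma_t(z)=G_{t+1}\sqrt{1+jv}\;\sigma_{s-1}(x_s)\le C\,G_s\,\sigma_{s-1}(x_s).\qquad\blacksquare$$

### 4.2 Computational analysis

*Proof of part 2.* A batch other than the last is not truncated, so it has $B\ge1$ and $(B+1)v>C^2-1$. Therefore

$$(1+Bv)^2\ge 1+2Bv\ge 1+(B+1)v>C^2.$$

By (4), each such batch multiplies the determinant by more than $C$, and the last batch does not decrease it. Hence $C^{H-1}\le D_T$, and (2) gives the claim. $\blacksquare$

*Proof of part 3.* Give the index $i$ to the quantities of Lemma 3.1 for the $i$-th batch, and put $a_i=b_i/\rho_i$ and $c_i=e_i/\rho_i$. If batch $h$ ends at step $t$, adding up (3) gives

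$$k_t(x,x')=k_0(x,x')-\sum_{i\le h}a_i\,g_i(x)g_i(x'),\qquad \mu_t(x)=\sum_{i\le h}c_i\,g_i(x). \tag{6}$$

The first formula, taken after $j-1$ batches with $x'=z_j$, reads

$$g_j(x)=k_0(x,z_j)-\sum_{i<j}a_i\,g_i(z_j)\,g_i(x). \tag{7}$$

Store $z_j,a_j,c_j$ for $j\le h$ and $g_i(z_j)$ for $i<j\le h$, which takes $O(h^2)$ space. For any $x$, (7) then produces $g_1(x),\dots,g_h(x)$ in order, and (6) gives $\mu_t(x)$ and $\sigma_t^2(x)$. A posterior query thus costs $O(h^2)$, the same as in [5].

The next batch needs one maximization, one query at $z_{h+1}$, and the sum of its $b_{h+1}$ feedbacks. These determine its length and all the new stored values. They also give $\rho_{h+1}$, so the determinant can be kept up to date if the acquisition function uses it. The batch costs $O(A+H^2+b_{h+1})$, and the batch lengths add up to $T$. $\blacksquare$

### 4.3 Instantiating the analysis

We record two consequences of the theorem.

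**Cumulative regret.** The standard summation of [10] applies. Suppose that $k(x,x)\le\kappa^2$, and let $w_t=\sigma_{t-1}^2(x_t)\le\kappa^2/\lambda$. Equation (4) with $b=1$ gives $\sum_t\log(1+w_t)=\log D_T$. Since $w\le(1+w)\log(1+w)$, it follows that $\sum_t w_t\le 2\alpha(1+\kappa^2/\lambda)\gamma_T$. On the event (5), part 1 and the Cauchy–Schwarz inequality give

$$R_T\le C\,G_T\sqrt{2\alpha(1+\kappa^2/\lambda)\,T\gamma_T}.$$

**MINI-GP-UCB.** Let $u_t=\mu_t+\beta_t\sigma_t$, with $\beta_t\ge0$ nondecreasing. Suppose that $|f-\mu_t|\le\beta_t\sigma_t$ on $\mathcal A$ for all $t$. A maximizer $z$ of $u_t$ then satisfies
$$f^\star\le u_t(z)\le f(z)+2\beta_t\sigma_t(z),$$
so (5) holds with $G_{t+1}=2\beta_t$.

For finite $\mathcal A$, one can keep $g_i(x)$ for every $i$ and $x$ in $O(|\mathcal A|H)$ space. By (6) and (7), updating and maximizing $u_t$ then costs $O(|\mathcal A|H)$ per batch. The total time is $O(T+|\mathcal A|\gamma_T^2)$, compared with $O(T+|\mathcal A|\gamma_T^3+\gamma_T^4)$ in [5].

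## 5 Conclusions, limitations and open questions

The regret, batch and complexity guarantees of MINI-META all follow from the update for one repeated candidate. Because the update is exact, the theorem needs no bound on the kernel, and the factor $1+\kappa^2/\lambda$ in the batch count of [5] disappears.

The argument is specific to batches that contain a single candidate. Diverse batches still call for inequalities such as those of [4, 12]. As in [5], condition (5) must be checked for each acquisition function, and the cost $A$ may be large. We also do not address the question raised in [5] of how many unique candidates an algorithm selects when it is free to switch at every step.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 3.1

The case $b=0$ is trivial. For $b\ge1$, let $p=M_t^{-1}k_0(X_t,z)$. By (1),
$$p^\top k_0(X_t,x)=k_0(z,x)-g(x),\qquad p^\top M_tp=k_0(z,z)-v,\qquad p^\top\mathbf y_t=\mu_t(z).$$
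Use blocks of sizes $t$ and $b$, the first being empty if $t=0$. We have the first matrix below, and we define the second:

$$
M_{t+b}=\begin{pmatrix}M_t& M_t\,p\mathbf 1^\top\\ \mathbf 1p^\top M_t& I+k_0(z,z)\mathbf 1\mathbf 1^\top\end{pmatrix},
\qquad
E=\begin{pmatrix}I&0\\-\mathbf 1p^\top&I\end{pmatrix}.
$$

With $S=I+v\mathbf 1\mathbf 1^\top$ and $\mathbf y'=(y_{t+1},\dots,y_{t+b})^\top$, multiplying out gives

$$
EM_{t+b}E^\top=\begin{pmatrix}M_t&0\\0&S\end{pmatrix},\qquad
E\,k_0(X_{t+b},x)=\begin{pmatrix}k_0(X_t,x)\\ g(x)\mathbf 1\end{pmatrix},\qquad
E\,\mathbf y_{t+b}=\begin{pmatrix}\mathbf y_t\\ \mathbf y'-\mu_t(z)\mathbf 1\end{pmatrix}.
$$

The matrix $S$ multiplies $\mathbf 1$ by $\rho$ and fixes every vector orthogonal to $\mathbf 1$. Hence $\det S=\rho$ and $\mathbf 1^\top S^{-1}=\mathbf 1^\top/\rho$. Since $\det E=1$, we obtain $D_{t+b}=\rho D_t$. Substituting $M_{t+b}^{-1}=E^\top\operatorname{diag}(M_t^{-1},S^{-1})\,E$ into (1) gives

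$$
k_{t+b}(x,x')=k_t(x,x')-g(x)g(x')\,\frac{\mathbf 1^\top\mathbf 1}{\rho},\qquad
\mu_{t+b}(x)=\mu_t(x)+g(x)\,\frac{\mathbf 1^\top(\mathbf y'-\mu_t(z)\mathbf 1)}{\rho},
$$

which is (3). Taking $x=x'=z$ gives $\sigma_{t+b}^2(z)=v-bv^2/\rho=v/\rho$. $\blacksquare$

### A.2 The unscaled variance

Suppose that the batch rule and condition (5) are written with the unscaled variance $\bar\sigma_t^2=\lambda\sigma_t^2$. The resulting method is exactly Algorithm 1 with threshold
$$C_\lambda=\sqrt{1+(C^2-1)/\lambda},$$
and the factor $\sqrt\lambda$ appears in both (5) and its conclusion. Theorem 4.1 therefore holds with $C_\lambda$ in place of $C$. The orders of the batch, time and space bounds are unchanged. For $\lambda\ge1$ we have $C_\lambda\le C$, so the regret factor $C$ remains valid as well.

For $\lambda<1$ the factor $C$ fails under this reading, because $C_\lambda$ cannot be improved. To see this, take $n\le T$ and $\varepsilon=(C^2-1)/n$. Let $\mathcal A=\{z,z^\star\}$, with kernel matrix $\varepsilon I$ and values $f(z)=0$ and $f(z^\star)=\sqrt\varepsilon$. Let $u_0$ select $z$, and let every later $u_t$ select $z^\star$. Then the unscaled condition (5) holds with $G_t=1$. The first batch has length $n$, and (4) gives

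$$\frac{r_n}{\bar\sigma_{n-1}(z)}=\sqrt{1+(n-1)\varepsilon/\lambda}\;\longrightarrow\;C_\lambda\qquad\text{as }n\to\infty.$$

With $\lambda=1$, the same example shows that the factor $C$ in Theorem 4.1 is optimal.
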